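\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}

\title{Tuned Spectral Clustering Works on Every Graph and Every Density\\
\large Theory from a Cheeger-Buser Inequality with Logarithmic Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral clustering is meant to find a cut with a small ratio of surface area to volume. On large data sets it can miss such a cut badly. Chu, Miller and Walkington proposed weights to repair this. Their guarantee, however, is for a reweighted surface area, and it loses a square root.

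We remove both limitations. A deterministic local averaging process computes one weight per edge. With these \emph{tuned} weights, sweeping the fundamental eigenvector of any $n$-vertex graph gives a cut whose original isoperimetry is within $O(\sqrt{\log n})$ of optimal. This is the ratio of Arora, Rao and Vazirani, obtained without semidefinite programming, flow computations or chaining.

The loss need not grow with the data. It is $O(\sqrt{\log s})$ against any cluster that can be roughly outlined by $s$ cells of a partition. This bound holds for every probability density, with the true surface area and with constants independent of the dimension. For a mixture of $k$ Laplace or Gaussian distributions of a common scale, we get within $O(\sqrt{\log k})$ of the optimal cut with no separation assumption.

Our key tool is a new Cheeger-Buser inequality in which one choice of weights serves all sets and all test functions at once. Its logarithmic factor is optimal.
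\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

The algorithm of Shi and Malik~\cite{SM00} joins nearby data points by edges, computes the fundamental eigenvector of the resulting graph, and returns the best level set. The goal is a cut of small \emph{isoperimetry}: cut weight divided by the mass of the smaller side. If the optimum is $\Phi^*$, the Cheeger inequality~\cite{Che70,AM85} promises only $O(\sqrt{\Phi^*})$. As data sets grow and edges get shorter, $\Phi^*$ tends to zero and the promised ratio tends to infinity.

Chu, Miller and Walkington~\cite{CMW23} studied this problem on the density that generates the data, and showed that the failure is real. For the trough $\rho(x,y)\propto |x|+2^{-K}$ on $[-1,1]\times[0,K]$, the best cut has isoperimetry $O(2^{-K})$, while the spectral cut has isoperimetry of order $1/K$. Their remedy is to weight each point by the radius on which the density is nearly constant. This restores a Buser inequality, so that a good cut forces a small eigenvalue.

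Two things are lost. The weights enter the surface area, so the objective changes; a cut along a large jump of the density becomes free. Also, the output is bounded only by the square root of the weighted optimum. We ask the question that their work leaves behind:
\begin{quote}
\emph{Can weights be chosen, without knowing the answer, so that the spectral cut is nearly optimal for the original objective?}
\end{quote}

\textbf{Our Contribution:} The answer is yes, for every graph and, after an arbitrarily slight smoothing, for every density.

Our weights come from a diffusion. Give each point its own color, and let the colors diffuse. At each moment, set the resistance of an edge proportional to the distance between the color distributions at its two ends. At the end, average each resistance over time. Then run ordinary spectral clustering with these resistances.

Two facts drive the analysis. An edge carries color no faster than its cut weight, so colors cannot cross a sparse cut quickly. This gives a Buser inequality. An edge also produces entropy in proportion to the distance between its two distributions, and a point can hold at most $\log n$ entropy. This gives a Cheeger inequality that loses $\sqrt{\log n}$.

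If whole cells of space are colored instead of single points, the entropy no longer depends on $n$. On the trough, the tuned spectral cut has isoperimetry $O(\sqrt{\log K}\,2^{-K})$.

\subsection{Road Map}

The rest of Section~\ref{sec:intro} gives definitions, theorems and past work. Section~\ref{sec:simple} gives a short proof in a special case. Section~\ref{sec:technique} explains what the general case adds, and Section~\ref{sec:conclusion} lists open questions.

Appendix~\ref{app:lower} shows that our logarithm is needed. Appendix~\ref{app:spectral} derives the spectral cut theorem from our Cheeger-Buser inequality. Appendices~\ref{app:cheeger} and~\ref{app:buser} prove that inequality on graphs. Appendix~\ref{app:density} treats densities, and Appendix~\ref{app:special} treats special cases.

\subsection{Definitions}\label{sec:defs}

We use one notation for graphs and densities. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

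\begin{defn}
A \textbf{graph} is a finite set $V$ with masses $m_x>0$ and symmetric cut weights $c_{xy}\geq0$. Every $f:V\to\R$ is a \textbf{test function}. For positive edge weights $R$, put
\[
m(f)=\sum_x m_xf(x),\quad \TV(f)=\sum_{\{x,y\}}c_{xy}|f(x)-f(y)|,\quad
\En_R(f)=\sum_{\{x,y\}}R_{xy}c_{xy}(f(x)-f(y))^2 .
\]
The \textbf{perimeter} of $S\subset V$ is $P(S)=\TV(\one_S)$.
\end{defn}

\begin{defn}
For a probability density $\rho$ on $V=\R^d$, the \textbf{test functions} are the bounded Lipschitz functions. For a positive function $R$, put
\[
m(f)=\int f\rho,\qquad \TV(f)=\int|\nabla f|\rho,\qquad \En_R(f)=\int R|\nabla f|^2\rho .
\]
The \textbf{perimeter} $P(S)$ is the infimum of $\liminf_j\TV(f_j)$ over Lipschitz $f_j:\R^d\to[0,1]$ with $m(|f_j-\one_S|)\to0$.
\end{defn}

This is the usual extension of $\int_{\partial S}\rho$ to rough sets and densities. In both settings $m(S)=m(\one_S)$, the norms $\|\cdot\|_q$ are taken with respect to $m$, and $\Var(u)=\min_{t}\|u-t\|_2^2$. We use the standard coarea inequality $\int P(\{f>t\})\,dt\leq\TV(f)$.

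\begin{defn}
The \textbf{isoperimetry} of $S$, the \textbf{isoperimetric constant}, and the \textbf{$R$-weighted fundamental eigenvalue} are
\[
\Phi(S)=\frac{P(S)}{\min(m(S),m(V\setminus S))},\qquad \Phi^*=\inf_S\Phi(S),\qquad
\lambda_2^R=\inf_{u}\frac{\En_R(u)}{\Var(u)} .
\]
The last infimum is over test functions of positive variance.
\end{defn}

The weight $R$ appears only in the eigenvalue. Our $\Phi$ is the unweighted isoperimetry $\Phi_{\rho,\rho}$ of~\cite{CMW23}.

\begin{defn}
A \textbf{labeling} measurably assigns to each $x\in V$ a probability distribution $\chi_x$ on a countable set $Y$ of labels. For $B\subset Y$, write $\chi_B(x)=\chi_x(B)$. A set $S$ with $0<m(S)\leq m(V)/2$ is \textbf{$s$-resolved} if
\[
\|\chi_B-\one_S\|_1\leq m(S)/20\qquad\text{for some $B$ with $|B|\leq s$.}
\]
\end{defn}

With \textbf{singleton labels}, each vertex of a graph is its own label, and every such $S$ is $|S|$-resolved. With \textbf{grid labels}, each point is labeled by its cell in a cubical grid. Then $S$ is $s$-resolved if $s$ cells match it up to five percent of its mass. The union of these cells may itself be a very bad cut.

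Fix an integer $s\geq1$, and put $H=\ln(s+2)$. For distributions $p,q$ on $Y$, define a truncated entropy $h$ and a distance $\tau$ by
\begin{equation}\label{eq:tau}
h(p)=\sum_{i\in Y}\int_0^{p(i)}\ln(1+st)\,dt,\qquad
\tau(p,q)^2=\sup_{|B|\leq s}|p(B)-q(B)|^2+\frac{(h(p)-h(q))^2}{H}.
\end{equation}

\begin{defn}\label{def:tuned}
Take a graph, a labeling and a time $T>0$. Let $\Delta>0$ satisfy $\sum_yc_{xy}\leq\Delta m_x$ for all $x$. Put $N=\lceil(T\Delta)^2\rceil$, $\eta=T/N$ and $p^0_x=\chi_x$. For $j=0,\dots,N-1$, compute
\[
w^j_{xy}=\max\Big(\tau(p^j_x,p^j_y),\ \frac{2}{T\Delta}\Big),\qquad
p^{j+1}_x=p^j_x+\frac{\eta}{m_x}\sum_y\frac{c_{xy}}{w^j_{xy}}\,(p^j_y-p^j_x).
\]
The \textbf{tuned weights} are $R=1/\bar w$, where $\bar w=\frac1N\sum_{j<N}w^j$.
\end{defn}

For finite $Y$, a round takes $O(|Y|)$ real operations per edge. The Shi-Malik graph has $\Delta=1$.

Call a density \textbf{regular} if, for some $r>0$, we have $\rho(x)\leq2\rho(y)$ whenever $|x-y|\leq r$. None of our main bounds depends on $r$. The tuned weight of a regular density is a smooth positive function $R$ on $\R^d$. It is obtained by running Definition~\ref{def:tuned} with very short edges and averaging locally; the formula is~\eqref{eq:Rdensity}.

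\begin{defn}
Let $R$ be the tuned weights. Take a test function $u$ with $\En_R(u)/\Var(u)\leq\lambda_2^R+1/T$. The \textbf{tuned spectral cut} is a level set, $\{u>t\}$ or $\{u<t\}$, whose isoperimetry is within $1/T$ of the infimum over all level sets of $u$.
\end{defn}

On a graph, one can take the fundamental eigenvector and its best level set. The tolerances are there because a density need not have an eigenfunction. In the language of~\cite{CMW23}, this is the $(\rho,R\rho,\rho)$ spectral cut.

\subsection{Main Theorems: Tuned Spectral Cuts and Tuned Cheeger-Buser}

\begin{thm}[Tuned Spectral Cut]\label{thm:cut}
Take any graph or regular density, with any labeling. If some $s$-resolved set $S$ has $\Phi(S)\leq 1/(50T)$, then the tuned spectral cut $A$ has $\Phi(A)\leq O(\sqrt H/T)$.

So for every $s$-resolved $S$ with $0<\Phi(S)<\infty$, some power of two $T$ gives
\[
\Phi(A)\leq O\big(\sqrt{\log(s+2)}\big)\,\Phi(S).
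\]
In particular, on a connected $n$-vertex graph with singleton labels, $\Phi(A)\leq O(\sqrt{\log n})\,\Phi^*$.
\end{thm}

The parameters need not be known. One tries powers of two for $T$, for $s$ and for the grid size, and keeps the best cut. On a graph with polynomially bounded weight ratios and singleton labels, this takes polynomial time.

Weights that expose one \emph{known} cut are easy to write down. The content of our core tool is that the weights of Definition~\ref{def:tuned} treat all cuts correctly at once.

\begin{thm}[Tuned Cheeger-Buser Inequality]\label{thm:cb}
Take any graph or regular density, any labeling, and any $s$ and $T$. Let $R$ be the tuned weights.

\textbf{Cheeger.} Every test function $u$ satisfies
\begin{equation}\label{eq:cheeger}
\TV(u^2)\leq400\sqrt H\left(\En_R(u)+\sqrt{\En_R(u)\,\|u\|_2^2/T}\right).
\end{equation}

\textbf{Buser.} For every $B\subset Y$ with $|B|\leq s$, there is a test function $g_B$ with values in $[0,1]$ such that, for every set $S$,
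\begin{equation}\label{eq:buser}
\|g_B-\one_S\|_1\leq\theta\quad\text{and}\quad\En_R(g_B)\leq\frac{18\,\theta}{T},
\qquad\text{where }\theta=2\|\chi_B-\one_S\|_1+6T\,P(S).
\end{equation}
\end{thm}

No weights that satisfy~\eqref{eq:buser} can improve the order of $\sqrt H$ in~\eqref{eq:cheeger} on all graphs (Proposition~\ref{prop:lower}). In terms of eigenvalues, the quadratic gap in the classical inequality becomes logarithmic.

\begin{cor}\label{cor:eig}
Take a connected $n$-vertex graph with singleton labels and $s=n$. If $\frac1{100}\leq T\Phi^*\leq\frac1{50}$, then
\[
\Omega(\Phi^*/\log n)\leq\lambda_2^R\leq O(\Phi^*).
\]
\end{cor}

\subsubsection{Theorems for Arbitrary Densities and Large Samples}

Let $\nu_\epsilon$ be the probability density proportional to $e^{-|x|/\epsilon}$. For any density $\rho$, the convolution $\rho_\epsilon=\rho*\nu_\epsilon$ is regular.

\begin{thm}[All Densities]\label{thm:all}
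Let $\rho$ be any probability density on $\R^d$, with any labeling. Suppose some $s$-resolved set $S$ has $\Phi(S)\leq1/(50T)$. Let $A_\epsilon$ be the tuned spectral cut of $\rho_\epsilon$. For all sufficiently small $\epsilon$, the function $\nu_\epsilon*\one_{A_\epsilon}$ has a level set $A$ with
\[
\Phi(A)\leq O(\sqrt H/T),
\]
where $\Phi$ is measured with respect to $\rho$ itself.
\end{thm}

Every set of mass in $(0,\frac12]$ is resolved by finitely many cells of a fine enough grid. The next corollary bounds $s$ in three cases. In each, $A$ is the cut from Theorem~\ref{thm:cut} or~\ref{thm:all}, for suitable parameters.

\begin{cor}\label{cor:special}
\begin{enumerate}
\item[(a)] \textbf{Mixtures.} Let $\rho=\sum_{i=1}^k\omega_i\rho_i$, where each $\rho_i$ has isoperimetric constant at least $\psi$. Use the labels $\chi_x(i)=\omega_i\rho_i(x)/\rho(x)$. If $0<\Phi^*<\psi/20$, then
\[
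\Phi(A)\leq O\big(\sqrt{\log(k+1)}\big)\,\Phi^* .
\]
\item[(b)] \textbf{Slowly varying densities.} Let $\rho$ be regular with $r=1$, and let $\Phi^*>0$. With grid labels,
\[
\Phi(A)\leq O\Big(\sqrt{d\log(2d+1/\Phi^*)}\Big)\,\Phi^* .
\]
\item[(c)] \textbf{Bounded variation.} Let $\rho$ be supported in $[0,1]^d$, with total variation $\|D\rho\|<\infty$ on $\R^d$. Let $m(S)\leq\frac12$ and $0<\Phi(S)<\infty$. With grid labels,
\[
\Phi(A)\leq O\left(\sqrt{d\log\frac{d\,(\|D\rho\|+P(S))}{m(S)}}\right)\Phi(S).
\]
\end{enumerate}
\end{cor}

Part (b) concerns the class for which~\cite{CMW23} analyze the unweighted spectral cut. For $\Phi^*\leq1$, their ratio is $O(\sqrt{d/\Phi^*})$. Tuning improves the dependence on $1/\Phi^*$ exponentially.

The case excluded from (a) is trivial for translates of one spherical Gaussian or one Laplace density $e^{-|x|}$. If $\sigma^2$ is the coordinate variance of a component, one may take $\psi=\Omega(1/\sigma)$~\cite{Bob03,Led04}. A log-concave density on $\R$ with variance $\sigma^2$ is at most $1/\sigma$, so any bisecting hyperplane has isoperimetry at most $2/\sigma$. When $\Phi^*\geq\psi/20$, this is within a constant factor of optimal.

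Finally, the guarantee holds on the sampled graph itself, with a ratio that does not depend on the number of samples.

\begin{cor}[Large Samples]\label{cor:sample}
Draw $x_1,x_2,\dots$ independently from $\rho$, and fix a bounded positive symmetric kernel $k$. On the first $n$ points, put $c_{ij}=k(x_i,x_j)$ and $m_i=\sum_{j\neq i}c_{ij}$. Define
\[
m_\infty(S)=\int_S\int_{\R^d}k(x,y)\rho(x)\rho(y)\,dy\,dx,\qquad
P_\infty(S)=\int_S\int_{\R^d\setminus S}k(x,y)\rho(x)\rho(y)\,dy\,dx .
\]
Fix a labeling of $\R^d$ and a set $S$ that is $s$-resolved for $m_\infty$. For a suitable power of two $T$, almost surely, the tuned spectral cut $A_n$ of the sampled graph satisfies
\[
\Phi(A_n)\leq O\big(\sqrt{\log(s+2)}\big)\,P_\infty(S)/m_\infty(S)\qquad\text{for all large }n.
\]
\end{cor}

\subsection{Past Work and Contributions}

\subsubsection{Spectral Cuts and Sparsest Cuts}

\textbf{On Densities:} Spectral clustering on large samples has a continuous limit~\cite{GS18}. The idea of reweighting this limit so that Buser's inequality holds is due to Chu, Miller, Walkington and Wang~\cite{CMWW20}, and was developed in~\cite{CMW23}. Both papers bound a weighted isoperimetry by the square root of its optimum. We know of no earlier spectral cut with a guarantee on the unweighted isoperimetry of arbitrary densities.

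\textbf{On Graphs:} Sweeping the usual eigenvector can lose a polynomial factor~\cite{GM98}; see also~\cite{Swe26}. It does better when a higher eigenvalue is large~\cite{KLLOT13}. The reweighted eigenvalues of Kwok, Lau and Tung~\cite{KLT22} choose weights by a semidefinite program. They give Cheeger inequalities for vertex expansion, and the square root remains.

\textbf{By Convex Programming:} Leighton and Rao~\cite{LR99} approximate $\Phi^*$ within $O(\log n)$, and Arora, Rao and Vazirani~\cite{ARV09} within $O(\sqrt{\log n})$. The latter proof, like its flow-based version~\cite{She09}, rests on a chaining argument in high dimension. A nearly matching integrality gap was recently announced~\cite{OAI26}. Ratios that depend on the number of terminals are known~\cite{CNR24}, as are ratios logarithmic in the size of the target set (see~\cite{ALLS24}). Andersen and Lang~\cite{AL08} use maximum flow to compete with all sets close to one given set. Our labelings play a similar role for all unions of $s$ cells at once.

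We do not improve the worst-case ratio of~\cite{ARV09}, and we do not claim that convex programming could not reach the ratios in Corollary~\ref{cor:special}. What is new is Theorem~\ref{thm:cb}, and its consequence that one eigenvector of a locally reweighted Laplacian achieves these ratios. As a by-product, Appendices~\ref{app:spectral}--\ref{app:buser} give an elementary proof of the $O(\sqrt{\log n})$ bound.

\subsubsection{Diffusion, Entropy and Buser Inequalities}

Buser's inequality~\cite{Bus82} assumes a lower bound on curvature. Ledoux~\cite{Led04} proves it by running the heat flow from an indicator function, with curvature supplying a gradient bound. We follow his outline, but define the weights so that the gradient bound holds by construction.

Entropy increments are known to control the distance between random walks started at neighboring points~\cite{EK10,BDKY15}. The total entropy of diffusing colors is also the potential function in the cut-matching analysis of~\cite{KKOV07}. Our diffusion resembles the local balancing algorithm of Awerbuch and Leighton~\cite{AL93}, and the total variation methods used in imaging and clustering~\cite{ROF92,HB10}.

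\section{A simple proof when the eigenvector is spread out}\label{sec:simple}

This section shows why our weights work, using a simpler version of them. Take a connected graph with $n\geq2$ vertices of unit mass. Let $S$ be an optimal cut with $|S|\leq n/2$, and put $T=1/(4\Phi^*)$. Start with $p_x$ equal to the point mass at $x$, and solve
\[
\frac{d}{dt}p_x=\sum_y\frac{c_{xy}}{w_{xy}}(p_y-p_x),\qquad
w_{xy}=\max(|p_x-p_y|_1,\ w_0),\qquad w_0=\frac{n\ln n}{T\sum_ec_e}.
\]
The right side is locally Lipschitz, and each $p_x$ is a positive probability vector for $t>0$. Let $\bar w$ be the average of $w$ over $[0,T]$, and put $R=1/\bar w$.

\textbf{The weights $\bar w$ are small on average.} Let $\mathrm{Ent}$ be Shannon entropy. By Pinsker's inequality,
\[
\frac{d}{dt}\sum_x\mathrm{Ent}(p_x)=\sum_{\{x,y\}}\frac{c_{xy}}{w_{xy}}\langle p_x-p_y,\ln p_x-\ln p_y\rangle
\geq\sum_{\{x,y\}}\frac{c_{xy}}{w_{xy}}|p_x-p_y|_1^2\geq\sum_ec_e(w_e-w_0).
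\]
The total entropy is at most $n\ln n$. So $\sum_ec_e\bar w_e\leq2n\ln n/T$.

\textbf{The eigenvalue is small.} Let $u_t(x)=p_x(S)$ at time $t$. Since $|u_t(x)-u_t(y)|\leq w_{xy}$, mass leaves $S$ at rate at most $P(S)$. Hence $\|u_t-\one_S\|_1\leq2tP(S)$, and
\[
2\int_0^T\En_{1/w}(u_t)\,dt=\|u_0\|_2^2-\|u_T\|_2^2=\sum_xu_T(x)(1-u_T(x))\leq2TP(S).
\]
Let $g$ be the time average of $u_t$. Then $\|g-\one_S\|_1\leq|S|/4$, which gives $\Var(g)\geq|S|/25$. Cauchy-Schwarz on each edge gives $\En_R(g)\leq P(S)$. So $\lambda_2^R\leq25\Phi^*$.

\textbf{The sweep is good.} Let $u$ be the fundamental eigenvector. By Cauchy-Schwarz,
\[
\TV(u)\leq\Big(\sum_ec_e\bar w_e\Big)^{1/2}\En_R(u)^{1/2}\leq15\sqrt{\ln n}\;\Phi^*\sqrt n\,\|u\|_2 .
\]
Suppose $u$ is spread out, in the sense that $\min_t\|u-t\|_1\geq\beta\sqrt n\|u\|_2$. The coarea inequality then gives a level set with isoperimetry at most $15\beta^{-1}\sqrt{\ln n}\,\Phi^*$.

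\section{Technique for Tuned Cheeger-Buser in general}\label{sec:technique}

The general proof needs three further ideas.

First, the eigenvector may concentrate on a small set, so a bound on the total of $c\bar w$ is not enough. We need a bound in every region. Entropy produced in a region either stays there or crosses its boundary. The crude bound on the crossing rate is of order $\log n$ per unit of cut weight, and this would give a ratio of $\log n$. We therefore make edges resist differences in entropy as well as differences in color. This is the second term of $\tau$. It lowers the crossing rate to $O(\sqrt H)$, and it is paid for by adding $h^2/H$ to the potential.

Second, we want $\log s$ in place of $\log n$. The Buser argument follows only the total amount of $s$ colors. So we use a distance that sees only $s$ colors at a time, and an entropy that is flat below $1/s$.

Third, the differential equation of Section~\ref{sec:simple} is degenerate on $\R^d$. We avoid it by joining $x$ to $x+bz$, for a small $b$ and all sign vectors $z$, and then mollifying. Khintchine's inequality compares these differences with the gradient, at no cost in the dimension.

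\section{Conclusion and Open Questions}\label{sec:conclusion}

The failures of spectral clustering on large data sets can be removed by changing only the weights in the Laplacian. We close with some questions.

\textbf{Fewer Rounds.} We use about $(\Delta/\Phi^*)^2$ rounds of averaging. Can polylogarithmically many Laplacian solves produce weights that satisfy Theorem~\ref{thm:cb}?

\textbf{No Labels.} Corollary~\ref{cor:special}(a) uses the components of the mixture. Does one get the same ratio by starting from very fine labels and discarding the early part of the diffusion?

\textbf{A Continuous Flow.} Is the limit of Definition~\ref{def:tuned} a well-posed equation on $\R^d$, or on a manifold? This would make the tuned weight of a density canonical.

\textbf{Many Clusters.} The map $B\mapsto g_B$ is additive, so one set of weights controls many disjoint clusters. What does $k$-means on the tuned eigenvectors achieve, in theory and in practice?

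\appendix
\section*{Appendix}

\section{A Graph on which the Logarithm is Needed}\label{app:lower}

Take the cube $\{-1,1\}^k$, with $n=2^k$ vertices. Give every vertex mass $1/n$ and every edge cut weight $1/n$. The half-cube $S_i=\{x_i=1\}$ has mass $\frac12$ and perimeter $\frac12$. With singleton labels, $s=n$ and $T=1/50$, inequality~\eqref{eq:buser} implies the hypothesis of the next proposition.

\begin{prop}\label{prop:lower}
Let $R$ be any edge weights on the cube. Suppose that for each $i$ there is $g_i$ with values in $[0,1]$, $\|g_i-\one_{S_i}\|_1\leq\frac18$ and $\En_R(g_i)\leq54$. If $\TV(u^2)\leq\Lambda(\En_R(u)+\|u\|_2^2)$ for all $u$, then $\Lambda\geq\sqrt{\log_2n}/75$.
\end{prop}

\begin{proof}
Let $u=k^{-1/2}\sum_i\sigma_ig_i$, with independent uniform signs $\sigma_i$. Then $\E\,\En_R(u)\leq54$ and $\E\|u\|_2^2\leq1$. The edges in direction $i$ contribute at least $|m(x_iu)|\geq\sigma_im(x_iu)$ to $\TV(u)$. Therefore
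\[
\E\TV(u)\geq k^{-1/2}\sum_im(x_ig_i)\geq\tfrac38\sqrt k .
\]
On the other hand, $4u=(u+1)^2-(u-1)^2$. So
\[
4\,\E\TV(u)\leq\Lambda\,\E\big(2\En_R(u)+2\|u\|_2^2+2\big)\leq112\Lambda . \qedhere
\]
\end{proof}

\section{Spectral Cut Theorems follow from Tuned Cheeger-Buser}\label{app:spectral}

In this appendix we assume Theorem~\ref{thm:cb}.

\begin{lem}[Sweep]\label{lem:sweep}
A test function $u$ with $\En_R(u)/\Var(u)=\lambda$ has a level set of isoperimetry at most $400\sqrt H(\lambda+\sqrt{\lambda/T})$.
\end{lem}

\begin{proof}
Let $u_+$ and $u_-$ be the positive and negative parts of $u$ minus a median. Then
\[
\En_R(u_+)+\En_R(u_-)\leq\En_R(u)\leq\lambda\big(\|u_+\|_2^2+\|u_-\|_2^2\big).
\]
So one of them, say $v$, is nonzero and has $\En_R(v)\leq\lambda\|v\|_2^2$. For $t>0$, the set $\{v^2>t\}$ is a level set of $u$ with at most half the mass. The masses of these sets integrate to $\|v\|_2^2$, and their perimeters integrate to at most $\TV(v^2)$. Now apply~\eqref{eq:cheeger} to $v$.
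\end{proof}

\begin{lem}\label{lem:main}
Let $0<m(S)\leq0.505\,m(V)$. Suppose some $B$ with $|B|\leq s$ gives $\theta\leq m(S)/4$ in~\eqref{eq:buser}. Then $\lambda_2^R\leq113/T$, and the tuned spectral cut has isoperimetry $O(\sqrt H/T)$.
\end{lem}

\begin{proof}
We have $\Var(\one_S)\geq0.495\,m(S)$ and $\|g_B-\one_S\|_2^2\leq\|g_B-\one_S\|_1\leq m(S)/4$. By the triangle inequality,
\[
\Var(g_B)\geq\big(\sqrt{0.495}-\tfrac12\big)^2m(S)\geq m(S)/25 .
\]
Also $\En_R(g_B)\leq4.5\,m(S)/T$. So $\lambda_2^R\leq113/T$. Apply Lemma~\ref{lem:sweep} with $\lambda\leq114/T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cut}]
The hypotheses give $\theta\leq(\frac2{20}+\frac6{50})m(S)=0.22\,m(S)$, so Lemma~\ref{lem:main} applies. For the second statement, choose $T$ with $\frac1{100}\leq T\Phi(S)\leq\frac1{50}$. For the third, take $s=n$ and let $S$ be the lighter side of an optimal cut.
\end{proof}

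\begin{proof}[Proof of Corollary~\ref{cor:eig}]
Lemma~\ref{lem:main} gives $\lambda_2^R\leq113/T=O(\Phi^*)$. Lemma~\ref{lem:sweep} gives $\Phi^*\leq400\sqrt H\big(\lambda_2^R+10\sqrt{\lambda_2^R\Phi^*}\big)$, which implies $\lambda_2^R=\Omega(\Phi^*/H)$.
\end{proof}

\section{Proof of the Tuned Cheeger Inequality on Graphs}\label{app:cheeger}

Put $a^j_{xy}=\eta c_{xy}/(m_xw^j_{xy})$. The update is $p^{j+1}_x=p^j_x+\sum_ya^j_{xy}(p^j_y-p^j_x)$, and
\begin{equation}\label{eq:lazy}
\sum_ya^j_{xy}\leq\frac TN\cdot\Delta\cdot\frac{T\Delta}2\leq\frac12 .
\end{equation}
In particular, every $p^j_x$ is a probability distribution. Our potential is
\[
\Theta(p)=4h(p)+h(p)^2/H .
\]

\begin{lem}[Potential]\label{lem:potential}
The function $\Theta$ is convex, takes values in $[0,5H]$, and satisfies
\begin{align}
\Theta\Big(\frac{p+q}2\Big)&\leq\frac{\Theta(p)+\Theta(q)}2-\frac{\tau(p,q)^2}4,\label{eq:mid}\\
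|\Theta(p)-\Theta(q)|&\leq6\sqrt H\,\tau(p,q).\label{eq:lip}
\end{align}
\end{lem}

\begin{proof}
By~\eqref{eq:tau}, $h$ is a sum of convex functions, and $0\leq h\leq\ln(1+s)\leq H$. Write $\Theta=\varphi\circ h$, where $\varphi(t)=4t+t^2/H$. On $[0,H]$, the function $\varphi$ is convex and $4\leq\varphi'\leq6$. This gives convexity, the range, and~\eqref{eq:lip}.

Fix $B$ with $|B|\leq s$. Put $z=q-p$ and $p_t=p+tz$ for $t\in[0,1]$. By Cauchy-Schwarz, the terms of $h(p_t)$ with labels in $B$ have total second derivative
\[
\sum_{i\in B}\frac{z(i)^2}{p_t(i)+1/s}\geq\frac{z(B)^2}{p_t(B)+|B|/s}\geq\frac{z(B)^2}2 .
\]
The other terms are convex. Let $\bar h=(h(p)+h(q))/2$ and $\sigma=\sup_{|B|\leq s}|z(B)|$. It follows that $h(p_{1/2})\leq\bar h-\sigma^2/16$. Since $\varphi'\geq4$,
\[
\Theta(p_{1/2})\leq\varphi(\bar h)-\frac{\sigma^2}4
=\frac{\Theta(p)+\Theta(q)}2-\frac{(h(p)-h(q))^2}{4H}-\frac{\sigma^2}4 . \qedhere
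\]
\end{proof}

For $f\geq0$, define
\[
D(f)=\sum_{\{x,y\}}c_{xy}\bar w_{xy}\bar f_{xy},\qquad\bar f_{xy}=\frac{f(x)+f(y)}2 .
\]

\begin{lem}[Local Entropy Budget]\label{lem:budget}
Every $f\geq0$ satisfies
\[
D(f)\leq\frac{6H}T\,m(f)+6\sqrt H\,\TV(f).
\]
\end{lem}

\begin{proof}
Write $\Theta^j_x=\Theta(p^j_x)$ and $\tau^j_{xy}=\tau(p^j_x,p^j_y)$. By~\eqref{eq:lazy}, the update is the convex combination
\[
p^{j+1}_x=\Big(1-2\sum_ya^j_{xy}\Big)p^j_x+\sum_y2a^j_{xy}\,\frac{p^j_x+p^j_y}2 .
\]
Jensen's inequality and~\eqref{eq:mid} give
\[
\Theta^{j+1}_x\leq\Theta^j_x+\sum_ya^j_{xy}(\Theta^j_y-\Theta^j_x)-\frac12\sum_ya^j_{xy}(\tau^j_{xy})^2 .
\]
Multiply by $m_xf(x)$ and sum over $x$. Since $m_xa^j_{xy}=\eta c_{xy}/w^j_{xy}$ is symmetric,
\[
\eta\sum_{\{x,y\}}c_{xy}\frac{(\tau^j_{xy})^2}{w^j_{xy}}\bar f_{xy}
\leq m(f\Theta^j)-m(f\Theta^{j+1})-\eta\sum_{\{x,y\}}\frac{c_{xy}}{w^j_{xy}}(\Theta^j_x-\Theta^j_y)(f(x)-f(y)).
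\]
By~\eqref{eq:lip} and $\tau^j\leq w^j$, the last term has absolute value at most $6\eta\sqrt H\,\TV(f)$. Sum over $j$ and divide by $T=N\eta$:
\[
\frac1N\sum_{j<N}\sum_{\{x,y\}}c_{xy}\frac{(\tau^j_{xy})^2}{w^j_{xy}}\bar f_{xy}\leq\frac{5H}Tm(f)+6\sqrt H\,\TV(f).
\]
Finally, $w^j\leq(\tau^j)^2/w^j+2/(T\Delta)$ and $\sum_{\{x,y\}}c_{xy}\bar f_{xy}\leq\Delta m(f)/2$. So $D(f)$ exceeds the left side by at most $m(f)/T\leq Hm(f)/T$.
\end{proof}

\begin{proof}[Proof of~\eqref{eq:cheeger} on graphs]
Let $X=\TV(u^2)=\sum_{\{x,y\}}c_{xy}|u(x)-u(y)|\,|u(x)+u(y)|$. By Cauchy-Schwarz and Lemma~\ref{lem:budget},
\[
X^2\leq4\,\En_R(u)\,D(u^2)\leq24\sqrt H\,\En_R(u)\,X+\frac{24H}T\,\En_R(u)\|u\|_2^2 .
\]
If $X^2\leq\alpha X+\beta$ with $\alpha,\beta\geq0$, then $X\leq\alpha+\sqrt\beta$. This proves~\eqref{eq:cheeger}, with $24$ in place of $400$.
\end{proof}

\section{Proof of the Tuned Buser Inequality on Graphs}\label{app:buser}

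The following lemma implies~\eqref{eq:buser} on graphs.

\begin{lem}\label{lem:buser}
Fix $B$ with $|B|\leq s$. Put $u_j(x)=p^j_x(B)$ and $g=\frac1N\sum_{j<N}u_j$. For any set $S$, let $\delta=\|\chi_B-\one_S\|_1$. Then
\[
\|g-\one_S\|_1\leq\delta+TP(S),\qquad\En_R(g)\leq\delta/T+2P(S).
\]
\end{lem}

\begin{proof}
Define $L_jf(x)=\sum_ya^j_{xy}(f(x)-f(y))$, so that $u_{j+1}=u_j-L_ju_j$. In the inner product of $L^2(m)$,
\begin{equation}\label{eq:form}
\langle f,L_jf'\rangle=\eta\sum_{\{x,y\}}\frac{c_{xy}}{w^j_{xy}}(f(x)-f(y))(f'(x)-f'(y)).
\end{equation}
So $L_j$ is self-adjoint, and $m(u_j)$ does not depend on $j$. By~\eqref{eq:lazy},
\[
0\leq\langle f,L_jf\rangle\leq2\sum_xm_xf(x)^2\sum_ya^j_{xy}\leq\|f\|_2^2 .
\]

\textbf{Distance bound.} We have $|u_j(x)-u_j(y)|\leq\tau^j_{xy}\leq w^j_{xy}$. So~\eqref{eq:form} gives $\langle\one_S,L_ju_j\rangle\leq\eta P(S)$. Since $0\leq u_j\leq1$,
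\[
\|u_j-\one_S\|_1=m(S)+m(u_j)-2\langle\one_S,u_j\rangle .
\]
Therefore
\begin{equation}\label{eq:drift}
\|u_j-\one_S\|_1\leq\delta+2j\eta P(S).
\end{equation}
Averaging over $j<N$ proves the first claim.

\textbf{Energy bound.} Since $0\preceq L_j\preceq I$, we have $(I-L_j)^2\preceq I-L_j$. Hence $\|u_{j+1}\|_2^2\leq\|u_j\|_2^2-\langle u_j,L_ju_j\rangle$. Also $\|u_0\|_2^2\leq m(u_0)=m(u_N)$. Summing over $j$ and using~\eqref{eq:drift},
\[
\eta\sum_{j<N}\En_{1/w^j}(u_j)\leq m\big(u_N(1-u_N)\big)\leq\|u_N-\one_S\|_1\leq\delta+2TP(S).
\]
The function $(t,w)\mapsto t^2/w$ is jointly convex for $w>0$. Applied on each edge, this gives $\En_R(g)\leq\frac1N\sum_{j<N}\En_{1/w^j}(u_j)$, and the second claim follows.
\end{proof}

\section{Proofs on Densities}\label{app:density}

\subsection{The Tuned Weight of a Regular Density}

Let $\rho$ be regular with radius $r$. Fix a smooth even probability density $\kappa$ supported in the ball of radius $\min(r,T)$. Let $M=\int|\nabla^2\kappa|$, using the operator norm. Fix $b>0$ with
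\begin{equation}\label{eq:b}
b\sqrt d\leq r\qquad\text{and}\qquad2(bdMT)^2\leq1 .
\end{equation}
We will often use that translating a nonnegative function by at most $r$ increases its $m$-integral by at most a factor of $2$.

Join each $x\in\R^d$ to the $2^d$ points $y=x+bz$ with $z\in\{-1,1\}^d$. Put
\[
m_x=\rho(x),\qquad c_{xy}=\frac{\rho(x)+\rho(y)}{2^db},\qquad\Delta=\frac3b .
\]
Definition~\ref{def:tuned} applies pointwise and gives bounded measurable weights $\bar w$. Read a sum over vertices as $\int dx$, and a sum over edges as $\frac12\int dx\sum_{y\sim x}$. For symmetric $F$ and uniformly random $z$, this means
\[
\sum_{\{x,y\}}c_{xy}F(x,y)=\frac1b\int\E_zF(x,x+bz)\,\rho(x)\,dx .
\]
The total mass and the total cut weight are finite. So the proofs of Lemmas~\ref{lem:budget} and~\ref{lem:buser} hold word for word for bounded measurable functions.

Write $\TV_b$ and $P_b$ for the total variation and perimeter on this graph. Integrate the gradient along each edge, translate, and use $\E_z|z\cdot v|\leq|v|$. This gives $\TV_b(f)\leq2\TV(f)$ for test functions. In the same way, $\|f(\cdot-y)-f\|_1\leq2|y|\TV(f)$ for $|y|\leq r$. The left sides are continuous in $L^1(m)$, so
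\begin{equation}\label{eq:compare}
P_b(S)\leq2P(S),\qquad\|\one_S(\cdot-y)-\one_S\|_1\leq2|y|P(S)\quad(|y|\leq r).
\end{equation}

The \textbf{tuned weight} of $\rho$ is
\begin{equation}\label{eq:Rdensity}
R=\frac1{\kappa*W+1/T},\qquad\text{where }W(x)=\frac1b\,\E_z\,\bar w_{x,x+bz}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:cb} for Regular Densities}

\textbf{Cheeger.} Let $f\geq0$ be a test function. By Lemma~\ref{lem:budget},
\[
m(Wf)\leq2D(f)\leq\frac{12H}Tm(f)+24\sqrt H\,\TV(f).
\]
Regularity gives $m((\kappa*W)f)\leq2m(W(\kappa*f))$, as well as $m(\kappa*f)\leq2m(f)$ and $\TV(\kappa*f)\leq2\TV(f)$. Applying the last display to $\kappa*f$, we get
\[
m(f/R)\leq\frac{49H}Tm(f)+96\sqrt H\,\TV(f).
\]
Now let $X=\TV(u^2)=2m(|u|\,|\nabla u|)$. By Cauchy-Schwarz,
\[
X^2\leq4\,\En_R(u)\,m(u^2/R)\leq384\sqrt H\,\En_R(u)\,X+\frac{196H}T\,\En_R(u)\|u\|_2^2 .
\]
This gives~\eqref{eq:cheeger} as before.

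\textbf{Buser.} Let $g$ be the function from Lemma~\ref{lem:buser}, and set $g_B=\kappa*g$. This is a test function with values in $[0,1]$. Put
\[
e(x)=\frac1b\,\E_z\frac{(g(x+bz)-g(x))^2}{\bar w_{x,x+bz}} .
\]
Recall that $\theta=2\delta+6TP(S)$. By Lemma~\ref{lem:buser} and~\eqref{eq:compare},
\[
\|g-\one_S\|_1\leq\delta+2TP(S),\qquad m(e)\leq\delta/T+4P(S)\leq\theta/T .
\]
For $y$ in the support of $\kappa$, it follows that
\begin{equation}\label{eq:shift}
\|g(\cdot-y)-\one_S\|_1\leq2\|g-\one_S\|_1+2TP(S)\leq\theta .
\end{equation}
Averaging over $y$ gives $\|g_B-\one_S\|_1\leq\theta$.

It remains to bound the energy. Since $\int\nabla^2\kappa=0$,
\[
\nabla^2g_B(x)=\int\nabla^2\kappa(y)\,\big(g(x-y)-\one_S(x)\big)\,dy .
\]
So $|\nabla^2g_B|\leq M$, and~\eqref{eq:shift} gives $m(|\nabla^2g_B|^2)\leq M^2\theta$. Define
\[
\xi(x)=bd\,\E_z\int_0^1|\nabla^2g_B(x+tbz)|\,dt .
\]
By Jensen's inequality and~\eqref{eq:b}, $m(\xi^2)\leq2(bdM)^2\theta\leq\theta/T^2$.

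Khintchine's inequality says that $|v|\leq\sqrt3\,\E_z|z\cdot v|$. Together with Taylor's formula and Cauchy-Schwarz, it gives
\[
\frac{|\nabla g_B|}{\sqrt3}\leq\frac1b\,\E_z|g_B(\cdot+bz)-g_B|+\xi\leq\kappa*\sqrt{eW}+\xi\leq\sqrt{(\kappa*e)(\kappa*W)}+\xi .
\]
We have $R\cdot(\kappa*W)\leq1$ and $R\leq T$. Therefore
\[
\En_R(g_B)\leq6\,m(\kappa*e)+6T\,m(\xi^2)\leq\frac{12\,\theta}T+\frac{6\,\theta}T .
\]
This proves~\eqref{eq:buser}, and completes the proof of Theorem~\ref{thm:cb}. \qed

\subsection{Proof of Theorem~\ref{thm:all}}

A subscript $\epsilon$ denotes a quantity computed for $\rho_\epsilon$. This density is regular with $r=\epsilon\ln2$, and $\rho_\epsilon\to\rho$ in $L^1(\R^d)$.

\textbf{From $\rho$ to $\rho_\epsilon$.} Fix a small $\gamma>0$. Choose a Lipschitz $f$ with values in $[0,1]$, $\|f-\one_S\|_1<\gamma^2$ and $\TV(f)<P(S)+\gamma$. For small $\epsilon$, both inequalities remain true when their left sides are computed for $\rho_\epsilon$. By coarea, some $S'=\{f>t\}$ with $\gamma\leq t\leq1-\gamma$ satisfies
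\[
P_\epsilon(S')\leq\frac{P(S)+\gamma}{1-2\gamma},\qquad m_\epsilon(S'\triangle S)\leq\gamma .
\]
For $\rho$, the set $S$ has $m(S)\leq\frac12$ and $\theta\leq0.22\,m(S)$. So if $\gamma$ and then $\epsilon$ are small enough, $S'$ satisfies the hypotheses of Lemma~\ref{lem:main} for $\rho_\epsilon$. Hence $\Phi_\epsilon(A_\epsilon)\leq\phi$, where $\phi=O(\sqrt H/T)$ does not depend on $\epsilon$.

\textbf{From $\rho_\epsilon$ back to $\rho$.} Let $v=\nu_\epsilon*\one_{A_\epsilon}$. This is a test function, and $m(v)=m_\epsilon(A_\epsilon)$. Every log-concave probability density has a positive isoperimetric constant~\cite{Bob99}. By scaling, that of $\nu_\epsilon$ is $1/(C_d\epsilon)$ for some finite $C_d$. We claim that
\begin{equation}\label{eq:back}
\TV(v)\leq P_\epsilon(A_\epsilon),\qquad m(v(1-v))\leq C_d\,\epsilon\,P_\epsilon(A_\epsilon).
\end{equation}
Take Lipschitz $f_j\to\one_{A_\epsilon}$ with values in $[0,1]$ and $\TV_\epsilon(f_j)\to P_\epsilon(A_\epsilon)$. Since $\rho_\epsilon>0$, we may assume that they converge almost everywhere. Put $G=\liminf_j\nu_\epsilon*|\nabla f_j|$. Fatou's lemma gives $m(G)\leq P_\epsilon(A_\epsilon)$. We have $\nabla(\nu_\epsilon*f_j)=(\nabla\nu_\epsilon)*f_j\to\nabla v$ pointwise, so $|\nabla v|\leq G$. Also, $G(x)$ is at least the perimeter of $A_\epsilon$ for the density $\nu_\epsilon(\cdot-x)$, under which $A_\epsilon$ has mass $v(x)$. So $v(1-v)\leq C_d\,\epsilon\,G$. This proves~\eqref{eq:back}.

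Let $\mu=\min(m_\epsilon(A_\epsilon),1-m_\epsilon(A_\epsilon))$, so that $P_\epsilon(A_\epsilon)\leq\phi\mu$. By coarea, some $A=\{v>t\}$ with $\frac14\leq t\leq\frac34$ has $P(A)\leq2\phi\mu$. For such $t$, we have $|\one_A-v|\leq4v(1-v)$. So for small $\epsilon$,
\[
|m(A)-m_\epsilon(A_\epsilon)|\leq4C_d\,\epsilon\,\phi\mu\leq\mu/2 .
\]
Both sides of $A$ have mass at least $\mu/2$, and $\Phi(A)\leq4\phi$. \qed

\section{Special Cases of Tuned Spectral Cuts}\label{app:special}

\begin{proof}[Proof of Corollary~\ref{cor:special}]
In each case we exhibit a resolved set, and then apply Theorem~\ref{thm:cut} or~\ref{thm:all}.

\textbf{(a)} Define the labels arbitrarily where $\rho=0$. Take $S$ with $m(S)\leq\frac12$ and $\Phi(S)\leq\min(2\Phi^*,\psi/20)$. Let $B=\{i:\rho_i(S)>\frac12\}$. Let $P_i$ denote perimeter for $\rho_i$. The definition of perimeter gives $\sum_i\omega_iP_i(S)\leq P(S)$. Therefore
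\[
\|\chi_B-\one_S\|_1=\sum_i\omega_i\min\big(\rho_i(S),1-\rho_i(S)\big)\leq\frac{P(S)}\psi\leq\frac{m(S)}{20},
\]
and $S$ is $k$-resolved.

For (b) and (c), use a grid of side $\ell$. Let $B$ consist of the cells $Q$ in which $S$ has a strict majority of the mass. Then
\[
\delta=\|\chi_B-\one_S\|_1=\sum_Q\min\big(m(Q\cap S),m(Q\setminus S)\big)=\sum_Q\min_{t}\int_Q|\one_S-t|\,\rho .
\]
We use the Poincar\'e inequality $\int_Q|f-f_Q|\leq\ell\sqrt d\int_Q|\nabla f|$, where $f_Q$ is the Lebesgue average of $f$ on $Q$.

\textbf{(b)} Take $S_0$ with $m(S_0)\leq\frac12$ and $\Phi(S_0)\leq2\Phi^*$. Let $U$ be a cube of side $L=2d/\Phi^*$. Apply the product rule to Lipschitz approximations of $\one_{S_0}$ and $\one_U$, and then Fatou's lemma. This gives
\[
\int P(S_0\cap(U+y))\,dy\leq|U|\Big(P(S_0)+\frac{2d}Lm(S_0)\Big)\leq3\Phi^*\int m(S_0\cap(U+y))\,dy .
\]
So some $S=S_0\cap(U+y)$ has positive mass and $\Phi(S)\leq3\Phi^*$.

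Let $\ell$ be the largest power of two that is at most $1/(120\sqrt d\,(1+\Phi^*))$. On each cell, $\rho$ varies by at most a factor of $2$. The Poincar\'e inequality, applied to Lipschitz approximations of $\one_S$, gives $\delta\leq2\ell\sqrt d\,P(S)\leq m(S)/20$. Every cell in $B$ meets $U+y$. So we may take $s\leq(L/\ell+2)^d$, and $H=O(d\log(2d+1/\Phi^*))$.

\textbf{(c)} Put $F=\rho\,(2\cdot\one_S-1)$. By the product rule and lower semicontinuity, $\|DF\|\leq\|D\rho\|+2P(S)$. Hence
\[
\delta=\frac12\sum_Q\Big(\int_Q|F|-\Big|\int_QF\Big|\Big)\leq\frac12\sum_Q\int_Q|F-F_Q|\leq\frac{\ell\sqrt d}2\big(\|D\rho\|+2P(S)\big).
\]
Let $\ell$ be the largest power of two for which the right side is at most $m(S)/20$. A probability density supported in the unit cube has $\|D\rho\|\geq2$, so $\ell<1$. Then $S$ is resolved with $s=\ell^{-d}$, which gives the stated bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sample}]
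Choose $T$ with $\frac1{100}\leq TP_\infty(S)/m_\infty(S)\leq\frac1{50}$. Let $B$ resolve $S$, and let $S_n$ be the set of sample points in $S$. Consider the graph quantities $m(V)$, $m(S_n)$, $P(S_n)$ and $\|\chi_B-\one_{S_n}\|_1$, each divided by $n(n-1)$. These are $U$-statistics with bounded kernels, so they converge almost surely to their population values. In the limit, $m(S_n)/m(V)\leq\frac12$ and $\theta/m(S_n)\leq0.22$. So Lemma~\ref{lem:main} applies for all large $n$.
\end{proof}

\end{document}
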